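\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\Box$\medskip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{Minimax testing when the operator is an unknown mixture:\\ testing is as hard as estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider goodness-of-fit testing in the model $y_k=b_k\theta_k+\epsilon\xi_k$, $1\le k\le m$, when $b$ is an unknown convex combination of the members of a known dictionary. Under the null hypothesis, the mean $b\theta$ then ranges over a polytope. We determine the minimax Euclidean separation radius from this polytope for every dictionary and every null signal. Its square is the rate $\epsilon^2\sqrt m$ of the known-operator problem plus the minimax risk of \emph{estimating} the mean under the null, up to a factor that is subpolynomial in the size of the dictionary and in the signal-to-noise ratio. Thus, for every polytope with few vertices, testing whether a Gaussian mean belongs to it is as hard as estimating a mean within it. No symmetry or incoherence is assumed. The result extends to the convex hull of any parametric family, and the loss is only logarithmic when the estimation rate is a power of $\epsilon$. For mildly ill-posed semi-blind problems we also obtain the rate in the norm of the signal, which undergoes a phase transition.
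\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{equation}
y_k=b_k\theta_k+\epsilon\,\xi_k,\qquad k\in\mathcal I,
\label{eq:model}
\end{equation}
where $\theta$ is an unknown signal, $b$ is a positive sequence, the $\xi_k$ are independent standard Gaussian variables and $\epsilon>0$ is known. This is the sequence form of a linear inverse problem in white noise whose operator has singular values $b$. We speak of the Gaussian regression model (GRM) if $\mathcal I=\{1,\dots,m\}$, and of the Gaussian sequence model (GSM) if $\mathcal I=\mathbb N$. Sequences are multiplied coordinatewise. The hypothesis of interest is $H_0:\theta=\theta^0$.

Separation rates for this problem are available when $b$ is known (see, e.g., \cite{Baraud}, \cite{ISS}, \cite{LLM12}) and when $b$ is observed with noise (see \cite{Kroll}, \cite{MS17}, \cite{SJ}). Marteau and Sapatinas \cite{MS25} assume instead that $b$ belongs to a finite dictionary $\cB$. They give matching bounds for $|\cB|=2$ and an upper bound for larger dictionaries, and they exhibit a transition between a regime where ignorance of $b$ is free and a regime where it is not. Their motivation is semi-blind deconvolution, where the kernel is modelled as a \emph{combination} of the members of a dictionary. We study that situation here. We take convex combinations, which preserve the positivity and the normalization of a point spread function, so that
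\[
b\in\cM:=\conv(\cB).
\]
The law $\PP_\mu$ of $y$ depends only on $\mu=b\theta$, and under $H_0$ this mean lies in
\[
K=\conv(\cA),\qquad \cA=\{b\theta^0:\ b\in\cB\}.
\]
Every polytope of $\R^m$ is a translate of such a set: take $\theta^0=(1,\dots,1)$ and shift the vertices until they are positive (and, if desired, decreasing) sequences.

Fix $\alpha,\beta\in(0,1)$ with $\alpha+\beta<1$, and let $\mathcal F$ be a set of possible means. We say that a test $\Delta=\Delta(y)\in\{0,1\}$
\begin{itemize}
\item has level $\alpha$ if $\PP_\mu(\Delta=1)\le\alpha$ for all $\mu\in K$;
\item detects at distance $r$ if $\PP_\mu(\Delta=0)\le\beta$ for all $\mu\in\mathcal F$ with $\dist(\mu,K)\ge r$.
\end{itemize}
The minimax separation radius is the infimum of the $r$ for which one test does both. We denote it by $\rho_\epsilon(K)$ when $\mathcal F=\R^m$, and by $\tilde\rho_\epsilon(K)$ when $\mathcal F=2K-K=\{2x-x':x,x'\in K\}$. The second choice keeps only alternatives that are as regular as the null, and it also makes sense in the GSM. Unless stated otherwise, distances are Euclidean distances between images $b\theta$, as in the direct formulation of \cite{LLM11}. We compare these radii with the minimax estimation risk
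\[
\cR_\epsilon(K)=\inf_{\hat\mu}\sup_{\mu\in K}\E_\mu\|\hat\mu-\mu\|^2 .
\]

A composite null can be tested at the sum of the detection rate and the estimation rate under the null (see \cite{BN}, \cite{GP} and the account in \cite{BCG}). This bound is often far from sharp, for instance for half-spaces and Euclidean balls. Blanchard, Carpentier and Gutzeit \cite{BCG} conclude that in many cases the rate is driven by the shape of a convex null and not by its size, and they leave open the description of the rate for a given set. Lower bounds of estimation type are known for particular sets: the cones of positive, monotone and convex functions \cite{JN}, the orthant \cite{BCG}, and $L_1$-balls with $L_1$-separation (see \cite{CL}, \cite{KMWB}, \cite{LNS}). In each case the set comes with many independent coordinates along which its boundary has a corner. A dictionary supplies no such coordinates. Its members may be strongly correlated, linearly dependent, or clustered at many scales.

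Our main result is that, for polytopes with few vertices, size alone determines the rate. For every dictionary and every $\theta^0$ such that $K$ has diameter $D\ge\epsilon$,
\[
\rho^2_\epsilon(K)\ \text{ is of order }\ \epsilon^2\sqrt m+\cR_\epsilon(K),
\qquad
\tilde\rho^{\,2}_\epsilon(K)\ \text{ is of order }\ \cR_\epsilon(K),
\]
up to a factor that is subpolynomial in $|\cB|$ and $D/\epsilon$ (Theorem \ref{th:main}). These rates are explicit in terms of the Kolmogorov widths of $K$. For estimation, such a description is due to Zhang \cite{Zhang}; for testing a point null within an ellipsoid, see \cite{WW}. The new part is the testing lower bound. It uses the moment matching method of \cite{LNS} and \cite{JN}, in the unbalanced form that appears in tolerant testing (see \cite{CJKL}, \cite{KMWB}). The work lies in finding, inside an arbitrary polytope, a place and a system of coordinates where this method applies.

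Section \ref{s:finite} treats finite dictionaries. Section \ref{s:infinite} treats parametric dictionaries in the GSM, and then separation in the norm of the signal. The proofs are gathered in Section \ref{s:proofs}.

\section{Minimax bounds for a finite dictionary}
\label{s:finite}

In this section we work in the GRM, $\cA$ has at most $N$ elements, and $L=\ln(eN)$. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and $\beta$ and may change from line to line.

\subsection{The effective dimension and the upper bound}

For $n\ge0$, the Kolmogorov width of $K$ is
\[
d_n=d_n(K)=\inf_E\ \sup_{x\in K}\dist(x,E),
\]
where $E$ runs over the affine subspaces of dimension at most $n$. For a polytope the infimum is attained. We define the \emph{effective dimension} of $K$ at noise level $\epsilon$ by
\[
n_\epsilon=n_\epsilon(K)=\min\{n\ge1:\ d_n\le\epsilon n\}.
\]
It governs the estimation risk. The following statement is the non-symmetric version of Corollary 10 and Theorem 11 in \cite{Zhang}. A short proof is included in Section \ref{s:p-upper}.

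\begin{proposition}
\label{prop:est}
If $D\ge\epsilon$, then $c\,\epsilon^2n_\epsilon\le\cR_\epsilon(K)\le10\sqrt L\,\epsilon^2n_\epsilon$.
\end{proposition}

For testing, we apply the minimum-type aggregation of \cite{MS25} to all mixtures at once. That is, we reject when the chi-square test rejects every candidate operator:
\begin{equation}
\Delta_\alpha=\one\Big\{\min_{\bar b\in\cM}\|y-\bar b\theta^0\|^2>\epsilon^2\big(m+\sqrt{2m/\alpha}\big)\Big\}.
\label{eq:test}
\end{equation}
Computing $\Delta_\alpha$ amounts to solving one quadratic program. The next proposition is also proved in Section \ref{s:p-upper}.

\begin{proposition}
\label{prop:upper}
The test $\Delta_\alpha$ has level $\alpha$, and it detects at distance $r$ in $\R^m$ as soon as $r^2\ge C\epsilon^2(\sqrt m+\sqrt L\,n_\epsilon)$. Moreover, $\tilde\rho^{\,2}_\epsilon(K)\le C\sqrt L\,\epsilon^2n_\epsilon$.
\end{proposition}

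\subsection{The lower bound}

For later use, we allow the separation to be measured in a weighted norm $\|x\|_\omega^2=\sum_k\omega_k^2x_k^2$ with $\omega_k>0$. We write $\dist_\omega$, $d_n^\omega$ and $\tilde\rho_{\epsilon,\omega}$ for the corresponding distance, widths and radius. The observations are still given by (\ref{eq:model}). The next proposition, proved in Section \ref{s:p-lower}, is the core of the paper.

\begin{proposition}
\label{prop:lower}
There is an even integer $q\le CL^{13}$, depending only on $\alpha$, $\beta$ and $L$, such that for all weights $\omega$ and every $n\ge1$ with $d^\omega_{qn}>0$,
\begin{equation}
\tilde\rho^{\,2}_{\epsilon,\omega}(K)\ \ge\ c\,(d^\omega_{qn})^2\,
\min\left\{\frac{\epsilon^2n}{L^{10}\,d_n^2},\ \frac1{qn}\right\}.
\label{eq:key}
\end{equation}
\end{proposition}

Take $\omega\equiv1$ and $qn$ just below $n_\epsilon$. If $d_n/d_{qn}$ is bounded by a power of $L$, then (\ref{eq:key}) matches Proposition \ref{prop:upper} up to a power of $L$. In general, a pigeonhole argument provides a smaller $n$ for which this ratio is moderate. This leads to the main result, proved in Section \ref{s:p-main}.

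\begin{theorem}
\label{th:main}
Let $K\subset\R^m$ be any polytope with at most $N$ vertices and diameter $D\ge\epsilon$. Put
\[
\Lambda=L^{24}\exp\Big(C\sqrt{\ln(eL)\,\ln(D/\epsilon)}\Big).
\]
Then
\begin{align*}
\frac c\Lambda\,\big(\epsilon^2\sqrt m+\cR_\epsilon(K)\big)&\ \le\ \rho^2_\epsilon(K)\ \le\ C\big(\epsilon^2\sqrt m+\sqrt L\,\cR_\epsilon(K)\big),\\
\frac c\Lambda\,\cR_\epsilon(K)&\ \le\ \tilde\rho^{\,2}_\epsilon(K)\ \le\ C\sqrt L\,\cR_\epsilon(K).
\end{align*}
The same bounds hold with $\epsilon^2n_\epsilon$ in place of $\cR_\epsilon(K)$. The first upper bound is achieved by the test (\ref{eq:test}).
\end{theorem}

For example, $\Lambda=m^{o(1)}$ whenever $\ln N=m^{o(1)}$ and $D/\epsilon\le m^{O(1)}$.

\subsection{Discussion}

Theorem \ref{th:main} locates the phase transition for every dictionary. Up to the factor $\Lambda$, ignorance of the mixture is free exactly when
\[
d_{\lceil\sqrt m\rceil}(K)\le\epsilon\lceil\sqrt m\rceil .
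\]
For well-conditioned operators, the homogeneity assumption of \cite{MS25} asks that $D$ be of order at most $\epsilon m^{1/4}$. The condition above is much weaker. The null set may be arbitrarily long in $\sqrt m$ directions, and it may deviate from them by $\epsilon\sqrt m$.

The price of an unknown operator is not monotone in the set of candidates. If $b\in\cB$, a union bound gives a squared radius of at most $C\epsilon^2(\sqrt m+L)$. If $b$ is only known to lie in the linear span of $\cB$, and the distance is measured from the corresponding subspace, the chi-square test on the residuals gives $C\epsilon^2\sqrt m$. The convex hull lies between these two sets, yet it costs the whole estimation risk. For a large regular simplex in $\R^m$, this risk is of order $\epsilon^2m$.

Some dependence on $N$ is necessary. The Euclidean ball of radius $\epsilon\sqrt m$ has estimation risk of order $\epsilon^2m$ and squared separation radius at most $C\epsilon^2\sqrt m$ (Theorem 5.1 in \cite{BCG}). The same is true of polytopes that approximate it closely. We have not optimized the powers of $L$, and we do not know whether $\Lambda$ can always be replaced by a power of $L\ln(eD/\epsilon)$.

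In \cite{MS25} the separation is measured in the space of signals. For mixtures, the corresponding quantity is
\begin{equation}
\inf_{\bar b\in\cM}\big\|\bar b^{-1}(b\theta-\bar b\theta^0)\big\|.
\label{eq:sep}
\end{equation}
If all entries of the dictionary lie in $[b_-,b_+]$, it is between $\dist(b\theta,K)/b_+$ and $\dist(b\theta,K)/b_-$. Theorem \ref{th:main} therefore determines its critical value up to the further factor $b_+/b_-$. For ill-posed operators we do not claim a formula valid for every dictionary, but Section \ref{s:signal} gives the rate for a large class.

\section{Extension to infinite dictionaries}
\label{s:infinite}

We now work in the GSM. The dictionary may be infinite, $\cM$ is the coordinatewise closure of $\conv(\cB)$, and $K$ is the closed convex hull of $\cA$ in $\ell^2$. These objects are fixed while $\epsilon\to0$, and constants may depend on them. We put $\ell=\ln(1/\epsilon)$, and we write $u_\epsilon\approx v_\epsilon$ if $\ell^{-C}\le u_\epsilon/v_\epsilon\le\ell^C$ for all small $\epsilon$.

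\subsection{Convex hulls of parametric families}

\noindent\textbf{Assumption A1.} \textit{The set $\cA\subset\ell^2$ has at least two elements. For some $\nu>0$ and all $\delta\in(0,1/2]$, it contains a $\delta$-net with at most $\delta^{-\nu}$ elements.}
\medskip

The net condition holds whenever $\cA$ is the image of a bounded subset of a Euclidean space under a H\"older map. The following theorem is proved in Section \ref{s:p-gsm}.

\begin{theorem}
\label{th:gsm}
Let $K$ be the closed convex hull of any set $\cA$ satisfying Assumption A1. Then $\cR_\epsilon(K)\approx\epsilon^2n_\epsilon(K)$ and, for small $\epsilon$,
\[
e^{-C\sqrt{\ell\ln\ell}}\ \cR_\epsilon(K)\ \le\ \tilde\rho^{\,2}_\epsilon(K)\ \le\ C\sqrt\ell\ \cR_\epsilon(K).
\]
If $\cR_\epsilon(K)\approx\epsilon^{2r}$ for some $r\in(0,1]$, then $\tilde\rho^{\,2}_\epsilon(K)\approx\epsilon^{2r}$. In particular, if $d_n(K)$ is of order $n^{-\gamma}$ for some $\gamma>0$, then $\tilde\rho^{\,2}_\epsilon(K)\approx\epsilon^{(2\gamma+1)/(\gamma+1)}$.
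\end{theorem}

The theorem applies equally to direct observation in white noise. The nondecreasing functions from $[0,1]$ to $[0,1]$ form the closed convex hull of the unit steps. Here $\gamma=1/2$, and the squared radius is $\epsilon^{4/3}$ up to logarithms, which is a phenomenon of the kind found in \cite{JN}. For a class with no such local structure, take the closed convex hull of the neurons $x\mapsto\pm(\langle w,x\rangle+z)_+$, with $\|w\|=1$ and $|z|\le2$, on the unit ball of $\R^d$, $d\ge2$. Its $L^2$-widths are of order $n^{-3/(2d)}$ by \cite{SX}. Hence the squared radius for testing whether a regression function is such a shallow network is $\epsilon^{2(d+3)/(2d+3)}$ up to logarithms, the same as the risk of learning the network.

\subsection{Separation in the space of signals}
\label{s:signal}

\noindent\textbf{Assumption A2.} \textit{For some $s>0$, $t\ge0$ and $\kappa\ge1$, we have $\kappa^{-1}k^{-t}\le b_k\le\kappa k^{-t}$ and $|\theta^0_k|\le k^{-s-1/2}$ for all $b\in\cB$ and $k\ge1$.}
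\medskip

Thus the problem is mildly ill-posed of degree $t$. The alternatives are the pairs $(b,\theta)$ such that $b\in\cM$ and $|\theta_k|\le\kappa_1k^{-s-1/2}$ for all $k$, where $\kappa_1\ge3\kappa^2$ is fixed. Let $r_\epsilon$ be the minimax separation radius for these alternatives when the separation is measured by (\ref{eq:sep}).

Truncation shows that $d_n(K)\le Cn^{-s-t}$. We call the dictionary \emph{rich} if also $d_n(K)\ge cn^{-s-t}$ for all $n\ge1$. The proof of the next result is in Section \ref{s:p-signal}.

\begin{theorem}
\label{th:signal}
Under Assumptions A1 and A2, for small $\epsilon$,
\[
c\,\epsilon^{\frac{8s}{4s+4t+1}}\ \le\ r_\epsilon^2\ \le\ C\ell\,\Big(\epsilon^{\frac{8s}{4s+4t+1}}+\epsilon^{\frac{2s+1}{s+t+1}}\Big).
\]
If the dictionary is rich, then
\[
r_\epsilon^2\approx\epsilon^{\frac{8s}{4s+4t+1}}\quad\text{for } s\le2t+\tfrac12,
\qquad\quad
r_\epsilon^2\approx\epsilon^{\frac{2s+1}{s+t+1}}\quad\text{for } s>2t+\tfrac12 .
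\]
\end{theorem}

The first rate is the classical one for a known operator (see \cite{ISS}, \cite{LLM12}). So an unknown mixture costs at most a logarithm when $s\le2t+1/2$, whatever the parametric dictionary. For smoother signals, every rich dictionary changes the exponent.

As an example, let $\theta_k^0=k^{-s-1/2}$ and $b_k=k^{-t}(2+\cos\pi kx)$ with $x\in[0,1]$. This describes a known blur with echoes at unknown lags. The map $x\mapsto b\theta^0$ is H\"older, so Assumption A1 holds. When $x$ is uniform, the covariance of $b\theta^0$ is diagonal with entries $k^{-2s-2t-1}/2$. Hence $d_n^2\ge\frac12\sum_{k>n}k^{-2s-2t-1}$, and the dictionary is rich.

\section{Proofs and technical results}
\label{s:proofs}

If $\cA$ is finite and $\mu$ lies in its span, the projection of $y$ on this span is sufficient. Consequently, the statements of Section \ref{s:finite} about $\cR_\epsilon$, $\tilde\rho_\epsilon$ and $\tilde\rho_{\epsilon,\omega}$ hold in the GSM with the same proofs, provided $\|\cdot\|_\omega$ is finite on $\cA$. Throughout, $\delta=(1-\alpha-\beta)/5$.

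\subsection{Proofs of Propositions \ref{prop:est} and \ref{prop:upper}}
\label{s:p-upper}

\begin{lemma}
\label{lem:ls}
Let $\mu$ be arbitrary, let $x_0$ be its projection on the polytope $K$, and let $\hat\mu$ be the least squares estimator over $K$. Put
\[
\Gamma=\sup_{x\in K}\Big\{2\epsilon\langle\xi,x-x_0\rangle-\tfrac12\|x-x_0\|^2\Big\}\ge0 .
\]
Then $\|\hat\mu-x_0\|^2\le2\Gamma$, and $\E\Gamma\le2\epsilon^2n+2\epsilon d_n\sqrt{2\ln N}$ for every $n$. In particular, $\E\Gamma\le5\sqrt L\,\epsilon^2n_\epsilon$.
\end{lemma}

\noindent\textsc{Proof.} By convexity,
\begin{equation}
\|\mu-x\|^2\ge\|\mu-x_0\|^2+\|x-x_0\|^2\qquad\text{for all }x\in K.
\label{eq:pyth}
\end{equation}
Comparing the least squares criterion at $\hat\mu$ and at $x_0$ then gives $\|\hat\mu-x_0\|^2\le2\epsilon\langle\xi,\hat\mu-x_0\rangle$, which implies the first claim. Next, let $e+E_0$ be an affine subspace achieving $d_n$, and let $P$ be the orthogonal projection on $E_0$. Then
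\[
\Gamma\le2\epsilon^2\|P\xi\|^2+2\epsilon\max_{a\in\cA}\langle\xi,(I-P)(a-e)\rangle-2\epsilon\langle\xi,(I-P)(x_0-e)\rangle .
\]
The last term is centered. The maximum is over at most $N$ centered Gaussian variables of variance at most $d_n^2$. \done

\noindent\textsc{Proof of Proposition \ref{prop:est}.} The upper bound follows from Lemma \ref{lem:ls}. For the lower bound, let $n=n_\epsilon$. We have $d_{n-1}\ge\epsilon n/2$: for $n\ge2$ this follows from the definition of $n_\epsilon$, and for $n=1$ from $d_0\ge D/2$.

Let $v_j$ be the largest $j$-dimensional volume of a $j$-simplex with vertices in $\cA$, with $v_0=1$. Adding the vertex farthest from the affine hull of such a simplex gives $v_{j+1}\ge v_jd_j/(j+1)\ge\epsilon v_j/2$ for $j<n$. Let $\mu$ be uniform on an $n$-simplex $S\subset K$ with vertices in $\cA$ and volume $v_n$. We may work in the affine hull of $S$. If $\varphi_\epsilon$ is the density of the noise there, every estimator satisfies
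\[
\PP(\|\hat\mu-\mu\|\le r)\le\frac{(2\pi er^2/n)^{n/2}}{v_n}\int_{\R^n}\sup_{x\in S}\varphi_\epsilon(y-x)\,dy ,
\]
since the numerator bounds the volume of a ball of radius $r$. Split the integral according to the face of $S$ whose relative interior contains the point nearest to $y$. A $j$-dimensional face contributes at most $v_j(2\pi\epsilon^2)^{-j/2}\le v_n(2/\epsilon)^n$, and there are fewer than $2^{n+1}$ faces. The probability is thus at most $2(32\pi er^2/(n\epsilon^2))^{n/2}$. This is at most $1/2$ for $r^2=n\epsilon^2/(512\pi e)$. \done

\noindent\textsc{Proof of Proposition \ref{prop:upper}.} If $\mu\in K$, then $\dist^2(y,K)\le\epsilon^2\|\xi\|^2$, and Chebyshev's inequality gives the level. If $\dist(\mu,K)=r$, then (\ref{eq:pyth}) yields
\begin{equation}
\dist^2(y,K)\ \ge\ r^2+2\epsilon\langle\xi,\mu-x_0\rangle+\epsilon^2\|\xi\|^2-\Gamma .
\label{eq:power}
\end{equation}
By the inequalities of Chebyshev and Markov, the right-hand side is at least $\epsilon^2m+r^2-C\epsilon r-C\epsilon^2(\sqrt m+\sqrt L\,n_\epsilon)$ with probability at least $1-\beta$. This proves the first statement.

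The set $2K-K$ is the convex hull of at most $N^2$ points, and $d_n(2K-K)\le3d_n(K)$. By Lemma \ref{lem:ls}, the least squares estimator $\hat\mu$ over this set has risk at most $C\sqrt L\,\epsilon^2n_\epsilon$ on it. Reject when $\dist(\hat\mu,K)>r/2$. Both error probabilities are at most $4\E_\mu\|\hat\mu-\mu\|^2/r^2$, which gives the second statement. \done

\subsection{Proof of Proposition \ref{prop:lower}}
\label{s:p-lower}

We select $p$ vertices that are spread out, and one base vertex $a_0$. The null prior moves from $a_0$ towards a few of the selected vertices by comparatively large steps. The alternative prior also moves towards or away from almost all of them by small steps, and this takes it far from $K$. The two laws of the steps share many moments. A correction of low rank keeps the mean fixed in the few directions where $K$ is so long that the steps would be visible.

\subsubsection{Three auxiliary results}

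The first lemma selects the vertices. It rests on a regularized form of the $D$-optimal design of Kiefer and Wolfowitz \cite{KW}.

\begin{lemma}
\label{lem:select}
Equip $H=\mathrm{span}(\cA)$ with the norm $\|\cdot\|_\omega$, and suppose that $d:=d^\omega_{2p}(K)>0$ for an integer $p\ge1$. There are $a_1,\dots,a_p\in\cA$, not necessarily distinct, and a linear map $V:H\to\R^p$ such that
\[
(Va_i)_i=1\ \ (i\le p),\qquad \max_{a\in\cA}\|Va\|^2\le2L,\qquad
\|V\|_{\rm HS}^2\le\frac{2p}{d^2},\qquad \|V\|_{\rm op}^2\le\frac{\sqrt{8pL}}{d^2}.
\]
\end{lemma}

\noindent\textsc{Proof.} We use coordinates in an orthonormal basis of $H$. For $\lambda>0$, let $\Sigma_\lambda$ maximize $\ln\det(\lambda I+\Sigma)$ over $\Sigma\in\conv\{aa^\top:a\in\cA\}$. By strict concavity, $\Sigma_\lambda$ is unique, and hence continuous in $\lambda$. Put $f(\lambda)=\tr\big(\Sigma_\lambda(\lambda I+\Sigma_\lambda)^{-1}\big)$. The first-order condition reads
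\begin{equation}
a^\top(\lambda I+\Sigma_\lambda)^{-1}a\le f(\lambda)\qquad\text{for all }a\in\cA .
\label{eq:kw}
\end{equation}
At most $2f(\lambda)$ eigenvalues of $\Sigma_\lambda$ exceed $\lambda$. By (\ref{eq:kw}), every $a\in\cA$ is at squared distance at most $2\lambda f(\lambda)$ from the span of the corresponding eigenvectors. Therefore $f(\lambda)\le p$ implies $d^2\le2\lambda p$. It follows that $f(\lambda)>p$ for small $\lambda$, whereas $f(\lambda)\to0$ as $\lambda\to\infty$. We can thus fix $\lambda$ with $f(\lambda)=p$, and then $\lambda p\ge d^2/2$.

Let $M=p^{-1}(\lambda I+\Sigma_\lambda)^{-1}$, and let $\pi$ be a probability on $\cA$ with $\Sigma_\lambda=\int aa^\top d\pi(a)$. We have $\|M\|_{\rm op}\le2/d^2$ and $M\Sigma_\lambda M\preceq M/p$. Also $a^\top Ma\le1$ on $\cA$, with equality on the support of $\pi$, because the $\pi$-average equals one.

Draw $a_1,\dots,a_p$ independently from $\pi$ and set $(Vx)_i=a_i^\top Mx$, so that $(Va_i)_i=1$. For fixed $a\in\cA$, the variables $(a_i^\top Ma)^2$ are independent, lie in $[0,1]$, and have mean at most $1/p$. Hence $\E e^{\|Va\|^2}\le e^{e-1}$, and
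\[
\PP\Big(\max_{a\in\cA}\|Va\|^2>2L\Big)\le Ne^{e-1-2L}=e^{e-2-L}<1 .
\]
Fix a sample outside this event. The matrix $T=(a_i^\top Ma_j)_{i,j\le p}$ has trace $p$, and its columns $Va_j$ give $\|T\|_{\rm HS}^2\le2pL$. Since $VV^*=(a_i^\top M^2a_j)_{i,j}\preceq(2/d^2)\,T$, the last two bounds follow. \done

The second lemma provides the base vertex.

\begin{lemma}
\label{lem:vertex}
Let $\mathcal U\subset\R^p$ be a nonempty set of at most $N$ points, and let $\sigma$ be uniform on $\{-1,1\}^p$. There is $u_0\in\mathcal U$ such that the cone $\cN=\{x:\langle x,u-u_0\rangle\le0\ \text{for all }u\in\mathcal U\}$ satisfies $\E\dist^2(\sigma,\cN)\le16L$.
\end{lemma}

\noindent\textsc{Proof.} As $u_0$ varies, these cones cover $\R^p$, so one of them contains $\sigma$ with probability at least $1/N$. By Talagrand's inequality \cite{Tal}, every closed convex set $\cN$ satisfies $\PP(\sigma\in\cN)\,\E\exp(\dist^2(\sigma,\cN)/16)\le1$. Jensen's inequality concludes the proof. \done

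The third lemma provides the laws of the steps. What matters is that $\eta$ is quadratic in $h$.

\begin{lemma}
\label{lem:moments}
Let $J\ge2$ be an integer and $0<h\le1/(2J^2)$. There are $\eta\in(0,2J^4h^2]$ and probabilities $\nu_0',\nu_1'$ on $[0,1]$ such that
\[
\nu_0=(1-\eta)\,\delta_0+\eta\,\nu_0'\qquad\text{and}\qquad
\nu_1=(1-\eta)\,\frac{\delta_h+\delta_{-h}}2+\eta\,\nu_1'
\]
have the same first $J$ moments. The total variation distance between their convolutions with the standard Gaussian law is at most $2^{(1-J)/2}$.
\end{lemma}

\noindent\textsc{Proof.} Give the polynomials of degree at most $J$ the supremum norm on $[0,1]$. Markov's inequality for polynomials states that $\|f'\|_\infty\le2J^2\|f\|_\infty$. By Taylor's formula at $0$, the functional $f\mapsto\frac12(f(h)+f(-h))-f(0)$ has norm at most $\cosh(2J^2h)-1\le4J^4h^2$. By the theorems of Hahn--Banach and Riesz, it is represented by a nonzero signed measure $\zeta^+-\zeta^-$ on $[0,1]$ of the same norm. It vanishes on constants, so $\zeta^+$ and $\zeta^-$ have a common mass $z\le2J^4h^2$. Take $\nu_0'=\zeta^+/z$, $\nu_1'=\zeta^-/z$ and $\eta=z/(1+z)$.

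Let $f_0,f_1$ be the densities of the two convolutions, and let $\varphi$ be the standard Gaussian density. As in \cite{CL},
\[
\|f_0-f_1\|_1^2\le\int\frac{(f_0-f_1)^2}\varphi=\sum_{j>J}\frac1{j!}\Big(\int x^j\,d(\nu_0-\nu_1)(x)\Big)^2\le\frac8{(J+1)!}\le2^{3-J}.
\]
The total variation distance is $\frac12\|f_0-f_1\|_1$. \done

\subsubsection{Construction of the priors and conclusion}

Let $q=2\lceil C_0L^{13}\rceil$, $p=qn/2$ and $d=d^\omega_{2p}$. Since $d>0$, we have $p\le N$ and $d_n>0$. Take $J=\lceil C_1L\rceil\ge2$ with $C_1$ so large that $N2^{(1-J)/2}\le\delta$. Apply Lemma \ref{lem:moments} with
\[
h=\frac{\gamma}{2J^4L},\qquad\text{so that}\qquad \eta\le\frac{\gamma h}L .
\]
The constant $\gamma\in(0,1/2]$ will be chosen small, and then $C_0\ge1$ large. Until these choices are made, no other constant depends on $\gamma$ or $C_0$.

Take $a_1,\dots,a_p$ and $V$ from Lemma \ref{lem:select}. Lemma \ref{lem:vertex}, applied to $\mathcal U=V\cA$, gives a point $u_0=Va_0$ with $a_0\in\cA$, and a cone $\cN$. Define $A:\R^p\to H$ by $Aw=\sum_iw_i(a_i-a_0)$.

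\medskip
\noindent\textit{Step 1: the long directions.} Let $e+E_0$ achieve the unweighted width $d_n$. Write $a_i=e+f_i+z_i$ with $f_i\in E_0$ and $\|z_i\|\le d_n$. The map $Zw=\sum_iw_iz_i$ has squared Hilbert--Schmidt norm at most $pd_n^2$, so its $(n+1)$-th singular value is at most $d_n\sqrt{p/n}$.

Let $S\subset\R^p$ consist of the vectors $w$ that satisfy $\sum_iw_i=0$ and $\sum_iw_if_i=0$ and are orthogonal to the first $n$ right singular vectors of $Z$. On $S$ we have $A=Z$. Let $Q$ be the orthogonal projection on $S^\perp$, and let $\one=(1,\dots,1)$. With the unweighted norm on $H$,
\begin{equation}
\tr Q\le3n,\qquad Q\one=\one,\qquad \|A(I-Q)\|_{\rm op}\le d_n\sqrt{p/n}.
\label{eq:Q}
\end{equation}

\medskip
\noindent\textit{Step 2: the priors.} Let $\bar u\in[0,\eta]$ be the common mean of $\nu_0$ and $\nu_1$. Let $g_i=C_2\sqrt{LQ_{ii}}$, with $C_2$ so large that $2Ne^{-C_2^2L/2}\le\delta$. By the Cauchy--Schwarz inequality, and since $h$ is of order $\gamma L^{-5}$,
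\begin{equation}
\|g\|_1\le C_2\sqrt{3Lnp}\le\frac{\gamma hp}L
\label{eq:g}
\end{equation}
once $C_0$ is large enough in terms of $\gamma$. For $u\in\R^p$, put
\[
w=\bar u\one+g+(I-Q)u,\qquad \mu=a_0+\tau Aw,\qquad
\tau=\min\Big\{\frac\epsilon{d_n}\sqrt{\frac np},\ \frac1{hp}\Big\}.
\]
For $j\in\{0,1\}$, prior $j$ is the law of $\mu$ when $u\sim\nu_j^{\otimes p}$.

For every $u$ we have $\sum_iw_i=p\bar u+\|g\|_1\le hp$. Hence $\mu$ is an affine combination in which $a_i$ has coefficient $\tau w_i$ and $a_0$ has the nonnegative coefficient $1-\tau\sum_iw_i$. Moreover, $w-u=g-Q(u-\bar u\one)$ and $\sum_jQ_{ij}^2=Q_{ii}$. By Hoeffding's inequality and a union bound, the event
\[
\mathcal E=\{0\le w_i-u_i\le2g_i\ \text{for all }i\}
\]
has probability at least $1-\delta$ under either prior.

Under prior 0, on $\mathcal E$, all the $w_i$ are nonnegative, so $\mu\in K$. Under prior 1, on $\mathcal E$, we have $w_i\ge-h$, so the negative coefficients have total mass $\vartheta\le\tau hp\le1$. Hence $\mu\in(1+\vartheta)K-\vartheta K\subset2K-K$.

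\medskip
\noindent\textit{Step 3: the priors are indistinguishable.} We can write $\mu=\bar\mu+\epsilon Bu$, where $\bar\mu$ is the same under both priors and $B=\tau A(I-Q)/\epsilon$. By (\ref{eq:Q}), $\|B\|_{\rm op}\le1$. If $\xi'$ is an independent standard Gaussian vector in $\R^p$, then $y$ has the law of
\[
\bar\mu+\epsilon B(u+\xi')+\epsilon(I-BB^*)^{1/2}\xi .
\]
So $y$ is obtained from $u+\xi'$ by a Markov kernel that does not depend on the prior. By Lemma \ref{lem:moments}, the two marginal laws $\bar\PP_0$ and $\bar\PP_1$ of $y$ are at total variation distance at most $p2^{(1-J)/2}\le\delta$.

\medskip
\noindent\textit{Step 4: prior 1 is far from $K$.} Couple $u\sim\nu_1^{\otimes p}$ with a uniform sign vector $\sigma$ in such a way that $\PP(u_i\ne h\sigma_i)\le\eta$ for each $i$. Let $\sigma'$ be the projection of $\sigma$ on $\cN$. The $p\times p$ matrix $G=VA$ has columns $Va_i-Va_0$, of squared norm at most $8L$. Its trace is at least $p-\sqrt{2pL}$.

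With probability at least $1-\delta$, the following six bounds hold together:
\begin{align*}
\|\sigma-\sigma'\|&\le C\sqrt L, & \|G\sigma\|&\le C\sqrt{pL}, & \|V^*\sigma\|_\omega&\le C\sqrt p/d,\\
\|u-h\sigma\|_1&\le C\eta p, & \sigma^\top G\sigma&\ge p-C\sqrt{pL}, & \|G^\top\sigma\|_\infty&\le CL .
\end{align*}
The first four follow from Markov's inequality, using respectively Lemma \ref{lem:vertex}, $\E\|G\sigma\|^2\le8pL$, $\E\|V^*\sigma\|_\omega^2\le2p/d^2$ and $\E\|u-h\sigma\|_1\le2\eta p$. The fifth follows from Chebyshev's inequality, since $\sigma^\top G\sigma$ has mean $\tr G$ and variance at most $2\|G\|_{\rm HS}^2$. The last follows from Hoeffding's inequality and a union bound over $p\le N$ columns.

Suppose that these bounds and $\mathcal E$ hold, and put $v=V^*\sigma'$. Since $\sigma'\in\cN$,
\begin{equation}
\langle v,x-a_0\rangle_\omega=\langle\sigma',Vx-Va_0\rangle\le0\qquad\text{for all }x\in K .
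\label{eq:normal}
\end{equation}
Since $p\ge L^3$, we also have
\[
\|v\|_\omega\le\|V^*\sigma\|_\omega+\|V\|_{\rm op}\|\sigma-\sigma'\|\le C\sqrt p/d .
\]
Furthermore, $\|G^\top\sigma'\|_\infty\le\|G^\top\sigma\|_\infty+\sqrt{8L}\,\|\sigma-\sigma'\|\le CL$. By (\ref{eq:g}), $\|w-h\sigma\|_1\le2\|g\|_1+C\eta p\le C\gamma hp/L$. Therefore
\begin{align*}
\tau^{-1}\langle v,\mu-a_0\rangle_\omega
&=h\,\sigma^\top G\sigma+h\,(\sigma'-\sigma)^\top G\sigma+(\sigma')^\top G(w-h\sigma)\\
&\ge hp\,\big(1-CLp^{-1/2}-C\gamma\big).
\end{align*}
We now choose $\gamma$, and then $C_0$, so that (\ref{eq:g}) holds and the last expression is at least $hp/2$. Together with (\ref{eq:normal}), this gives
\[
\dist_\omega(\mu,K)\ \ge\ \frac{\tau hp}{2\|v\|_\omega}\ \ge\ c\,d\,\tau h\sqrt p\ \ge\ r:=c\,d\,\min\Big\{\frac{\epsilon\sqrt n}{L^5d_n},\ \frac1{\sqrt p}\Big\}.
\]

\medskip
\noindent\textit{Step 5: conclusion.} Suppose that a test $\Delta$ of level $\alpha$ detects at $\omega$-distance $r$ in $2K-K$. Step 2 gives $\bar\PP_0(\Delta=1)\le\alpha+\delta$, and Steps 2 and 4 give $\bar\PP_1(\Delta=0)\le\beta+2\delta$. By Step 3, these two probabilities sum to at least $1-\delta$. So $1\le\alpha+\beta+4\delta$, which is false. This proves (\ref{eq:key}). \done

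\subsection{Proof of Theorem \ref{th:main}}
\label{s:p-main}

The upper bounds follow from Propositions \ref{prop:est} and \ref{prop:upper}. For the term $\epsilon^2\sqrt m$ in the lower bound, we place the classical prior with random signs (see \cite{Baraud}) at the vertex given by Lemma \ref{lem:vertex}.

\begin{lemma}
\label{lem:dense}
Let $I$ be a finite set of at least $32L/\delta$ coordinates, and let $\tau=c_0\epsilon|I|^{-1/4}$, where $c_0>0$ satisfies $e^{c_0^4/2}\le1+\delta^2$. There is $a_0\in\cA$ with the following property. Every test of level $\alpha$ has Type II error larger than $\beta$ at some mean $\mu=a_0+\tau\sigma$, where $\sigma$ is a sign vector on $I$ extended by zero, such that
\[
\min_{x\in K}\sum_{k\in I}(\mu_k-x_k)^2\ge\tau^2|I|/2 .
\]
\end{lemma}

\noindent\textsc{Proof.} Apply Lemma \ref{lem:vertex} to the restrictions of the elements of $\cA$ to $I$. Let $\sigma$ be uniform, and let $\sigma'$ be its projection on $\cN$. Since $\cN$ is a convex cone, $\langle\sigma,\sigma'\rangle=\|\sigma'\|^2=|I|-\|\sigma-\sigma'\|^2$. This is at least $|I|/2$ with probability at least $1-\delta$. On that event the displayed inequality holds, because $\langle\sigma',\mu-x\rangle\ge\tau\|\sigma'\|^2$ for all $x\in K$.

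The chi-square divergence of the mixture of the $\PP_\mu$ from $\PP_{a_0}$ is $\cosh(\tau^2/\epsilon^2)^{|I|}-1\le\delta^2$. A test contradicting the lemma would therefore give $1\le\alpha+\beta+2\delta$. \done

We also need a two-point bound. Let $a,a'\in\cA$ be at distance $D$. The point $\mu=a+\delta\epsilon(a-a')/D$ belongs to $2K-K$. It is at distance $\delta\epsilon$ from $K$, because $K$ lies in the ball of radius $D$ around $a'$. The total variation distance between $\PP_a$ and $\PP_\mu$ is at most $\delta$. Hence
\begin{equation}
\rho_\epsilon(K)\ge\tilde\rho_\epsilon(K)\ge\delta\epsilon .
\label{eq:two}
\end{equation}
Using Lemma \ref{lem:dense} if $m\ge32L/\delta$, and (\ref{eq:two}) otherwise, we obtain $\rho_\epsilon^2(K)\ge c\,\epsilon^2\sqrt{m/L}$.

It remains to bound $\tilde\rho_\epsilon(K)$ from below. We claim that, for every integer $j_0\ge1$,
\begin{equation}
\tilde\rho^{\,2}_\epsilon(K)\ \ge\ c\,L^{-10}\,q^{-j_0}\,(\epsilon/D)^{2/j_0}\,\epsilon^2n_\epsilon .
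\label{eq:window}
\end{equation}
If $n_\epsilon\le q^{j_0}$, this follows from (\ref{eq:two}). Otherwise, put $n_0=\lfloor(n_\epsilon-1)q^{-j_0}\rfloor\ge n_\epsilon q^{-j_0}/2$ and $n_j=q^jn_0$. For $j\le j_0$ we have $1\le n_j<n_\epsilon$, and so $\epsilon\le\epsilon n_j<d_{n_j}\le D$. Hence some $j<j_0$ satisfies $d_{n_{j+1}}/d_{n_j}\ge(\epsilon/D)^{1/j_0}$. Proposition \ref{prop:lower}, with $n=n_j$ and $\omega\equiv1$, gives
\[
\tilde\rho^{\,2}_\epsilon(K)\ge c\,\min\big\{L^{-10}(\epsilon/D)^{2/j_0}\epsilon^2n_j,\ \epsilon^2n_{j+1}\big\},
\]
which proves (\ref{eq:window}).

For $j_0=1+\lfloor\sqrt{\ln(D/\epsilon)/\ln q}\rfloor$ we have
\[
q^{j_0}(D/\epsilon)^{2/j_0}\le q\,\exp\big(3\sqrt{\ln q\,\ln(D/\epsilon)}\big).
\]
Since $q\le CL^{13}$ and $\cR_\epsilon(K)\le10\sqrt L\,\epsilon^2n_\epsilon$, the lower bounds of the theorem follow. \done

\subsection{Proof of Theorem \ref{th:gsm}}
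\label{s:p-gsm}

Let $K'$ be the convex hull of an $\epsilon^2$-net of $\cA$, so that we may take $L\le C\ell$. Then $K'\subset K$, and every point of $K$ is within $\epsilon^2$ of $K'$. For small $\epsilon$, the diameter of $K'$ lies between two positive constants, and
\[
n_\epsilon(K')\le n_\epsilon(K)\le n_\epsilon(K')+1,\qquad
\tilde\rho_\epsilon(K)\ge\tilde\rho_\epsilon(K')-\epsilon^2\ge\tfrac12\tilde\rho_\epsilon(K').
\]
The last step uses (\ref{eq:two}).

Every $\mu\in2K-K$ is within $3\epsilon^2$ of $2K'-K'$. By Lemma \ref{lem:ls}, the least squares estimator over $2K'-K'$ has risk at most $C\sqrt\ell\,\epsilon^2n_\epsilon(K)$ on $2K-K$. This bounds $\cR_\epsilon(K)$, and it bounds $\tilde\rho^{\,2}_\epsilon(K)$ as in the proof of Proposition \ref{prop:upper}. Conversely, $\cR_\epsilon(K)\ge\cR_\epsilon(K')\ge c\,\epsilon^2n_\epsilon(K)$. Theorem \ref{th:main}, applied to $K'$, now gives the displayed inequalities.

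Suppose next that $\cR_\epsilon(K)\approx\epsilon^{2r}$. Only the lower bound on $\tilde\rho_\epsilon(K)$ needs proof, and for $r=1$ it is (\ref{eq:two}). For $r<1$ we have $n_\epsilon(K)\approx\epsilon^{-(2-2r)}$. Put $\epsilon'=\epsilon\ell^{C_3}$ and $n=n_{\epsilon'}(K)$. If $C_3$ is large enough, then $qn<n_\epsilon(K')$ for small $\epsilon$, while still $n\approx n_\epsilon(K)$. Consequently $d_n(K')\le\epsilon'n$ and $d_{qn}(K')>\epsilon qn$. Proposition \ref{prop:lower} gives
\[
\tilde\rho^{\,2}_\epsilon(K')\ge c\,L^{-10}(\epsilon/\epsilon')^2\,\epsilon^2n\approx\epsilon^{2r}.
\]
Finally, if $d_n(K)$ is of order $n^{-\gamma}$, then $n_\epsilon(K)$ is of order $\epsilon^{-1/(\gamma+1)}$. \done

\subsection{Proof of Theorem \ref{th:signal}}
\label{s:p-signal}

Let $\omega_k=k^t$. The quantity (\ref{eq:sep}) is within a factor $\kappa$ of $\dist_\omega(b\theta,K)$, so we work with the latter. Every $\mu$ with $|\mu_k|\le3\kappa k^{-s-t-1/2}$ for all $k$ is the mean of an admissible pair $(b,\theta)$. In particular, this holds for every $\mu\in2K-K$.

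For $x\in K-K$ and $j\ge1$ we have $\|x\|_\omega^2\le j^{2t}\|x\|^2+Cj^{-2s}$. By Assumption A1, $\cA$ therefore contains an $\epsilon^2$-net for $\|\cdot\|_\omega$ with $L\le C\ell$. Let $K'$ be its convex hull, and set
\[
m=\lfloor\epsilon^{-1/(s+t+1/4)}\rfloor,\qquad n=\lceil\epsilon^{-1/(s+t+1)}\rceil .
\]
For small $\epsilon$ we have $n<m$. The two rates in the theorem are of order $m^{-2s}$ and $n^{-2s-1}$, and the second is of strictly larger order exactly when $s>2t+1/2$. Both are much larger than $\epsilon^4$, so $K$ may be replaced by $K'$ in the lower bounds.

\medskip
\noindent\textit{Lower bounds.} Apply Lemma \ref{lem:dense} to $K'$ with $I=\{m+1,\dots,2m\}$. Since $\tau\le c_0m^{-s-t-1/2}$, the resulting means are admissible when $c_0$ is small. Their squared $\omega$-distance from $K'$ is at least $m^{2t}\tau^2m/2\ge c\,m^{-2s}$. This is the first lower bound.

Now let the dictionary be rich. Adding the first $j$ coordinate vectors to an approximating subspace shows that $d_{2j}(K)\le j^{-t}d_j^\omega(K)$. Hence $d_j^\omega(K)\ge cj^{-s}$, and $d^\omega_{qn}(K')\ge c(qn)^{-s}$ for small $\epsilon$. Also $d_n(K')\le Cn^{-s-t}$, so $\epsilon^2n/d_n(K')^2\ge c/n$. Proposition \ref{prop:lower} then gives $r_\epsilon^2\ge\ell^{-C}n^{-2s-1}$.

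\medskip
\noindent\textit{Upper bound.} Let $\langle x,x'\rangle_*=\sum_{k\le m}\omega_k^2x_kx'_k$. We reject when
\[
\min_{x\in K}\|y-x\|_*^2>\epsilon^2\sum_{k\le m}\omega_k^2+\epsilon^2\Big(\frac2\alpha\sum_{k\le m}\omega_k^4\Big)^{1/2}.
\]
This test has level $\alpha$ by Chebyshev's inequality. The last term is at most $C\epsilon^2m^{2t+1/2}\le Cm^{-2s}$.

Let $\mu$ be the mean of an admissible pair. Let $x_0\in K$ minimize $\|\mu-x\|_*$, and let $r$ be the minimum. Then $r^2\ge\dist_\omega^2(\mu,K)-Cm^{-2s}$. Inequality (\ref{eq:power}) holds with $\langle\cdot,\cdot\rangle_*$ throughout, including in the definition of $\Gamma$. In it, $\epsilon^2\|\xi\|_*^2$ has standard deviation at most $Cm^{-2s}$, and the centered linear term has variance at most $4\epsilon^2m^{2t}r^2\le4m^{-2s}r^2$.

To bound $\Gamma$, we treat the first $n$ coordinates by completing the square, and the others by maximizing over the net. This gives
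\[
\E\Gamma\le2\epsilon^2n^{2t+1}+C\epsilon\sqrt L\,\Big(\sum_{n<k\le m}k^{2t-2s-1}\Big)^{1/2}+2\epsilon^3m^{t+1/2},
\]
where the last term accounts for the passage from $\cA$ to the net. The sum is at most $(n^{2t-2s}+m^{2t-2s})\ln m$. Since $\epsilon\le Cn^{-s-t-1}$ and $\epsilon\le m^{-s-t-1/4}$, we obtain $\E\Gamma\le C\ell\,(n^{-2s-1}+m^{-2s})$. By the inequalities of Chebyshev and Markov, the test rejects with probability at least $1-\beta$ as soon as $\dist^2_\omega(\mu,K)\ge C\ell\,(n^{-2s-1}+m^{-2s})$. \done

\end{document}
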